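# A short proof of generalized atom identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the generalized atom-identification theorem of Fan, Fang, and Friedlander, which locates the atoms of an optimal primal solution from any feasible dual vector. One argument covers the penalized, gauge-constrained, and misfit-constrained formulations: weight is exchanged between two atoms, and the conjugate of the loss is tested at one point. No dual solution, subdifferential calculus, alignment theorem, or duality theorem is required. The original constants are retained, and the bounds on the optimal multiplier previously assumed for the misfit-constrained formulation are shown to be unnecessary.

**Keywords.** convex analysis, sparse optimization, atom identification, safe screening.

## 1 Introduction

Consider a model $x\in\mathbb R^n$ assembled from a few atoms of a dictionary $\mathcal A\subseteq\mathbb R^n$. Its agreement with observations $b\in\mathbb R^m$ is measured by the misfit
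$$F(x):=f(b-Mx),$$
where $M:\mathbb R^n\to\mathbb R^m$ is linear and $f:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$. Convex formulations of the fitting problem balance this misfit against the gauge
$$\gamma_{\mathcal A}(x):=\inf\Big\{\sum_a c_a \;\Big|\; x=\sum_a c_a a,\ c_a\ge0\Big\},\tag{1}$$
in which the sums run over finitely many atoms.

A dual method for such a formulation stores a vector $y\in\mathbb R^m$ in place of $x$, so the atoms of the solution must be inferred from $y$. Fan, Fang, and Friedlander [4, Theorem 5] proved that each of these atoms maximizes $\langle a,M^*y\rangle$ over $\mathcal A$, up to an error proportional to the square root of the dual suboptimality. This theorem underlies their error bounds for primal retrieval. Our purpose is to prove it more simply.

### 1.1 Approach

The proof in [4] compares $y$ with an optimal dual solution $y^*$. It imports an exact identification theorem for $y^*$ from the theory of polar alignment [5]. For each of three formulations in turn, it then bounds $\|y-y^*\|$ using strong convexity of the conjugate $f^*$ and a subgradient optimality condition. The third dual problem has an extra variable $\beta$ and is not strongly convex. That case also requires an interval containing the optimal $\beta^*$, and convexity of the perspective function.

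We compare $y$ instead with a multiple of the gradient $g=\nabla f(b-Mx^*)$ at a primal solution $x^*$. There are two observations.

1. Each atom of $x^*$ maximizes $\langle Ma,g\rangle$, since otherwise moving some of its weight to another atom would improve $x^*$.
2. Testing the supremum that defines $f^*$ at one point shows that $y$ is close to $\beta g$. Here $\beta$ is the multiplier paired with $y$, and $\beta=1$ in the first two formulations.

The first observation is unaffected when $g$ is multiplied by a positive number. It therefore does not matter whether $\beta g$ is dual optimal, or even dual feasible. The distance to $y^*$ never has to be estimated, and the difficulty in the third formulation disappears.

The complete proof is in Appendices A and B. It uses only the elementary facts (2)–(4) below.

## 2 Related work

Safe screening for sparse regression began with El Ghaoui et al. [3]. Fercoq et al. [6] and Ndiaye et al. [9] obtained screening rules by using the duality gap to enclose $y^*$ in a ball. Raj et al. [11] treated simplex and one-norm constraints, and Sun and Bach [12] treated monotone functions of a gauge. Herzet et al. [7] showed, for one-norm penalties, that screening can be done without a region containing $y^*$. The closest result is the theorem in [4] itself, and we know of no other proof of all three of its parts.

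Our tools are familiar. Moving weight between two atoms is the pairwise step of conditional-gradient methods [8], and the optimality condition that it yields is standard; see [5] and [12, Property 1]. The estimate for the conjugate is the refined Fenchel–Young inequality, used by Ndiaye et al. [10] and by Tran et al. [13], who build safe balls from it. For the first two formulations, it gives the usual gap ball. The passage from a gauge constraint to a misfit constraint in Appendix A follows the level-set idea of van den Berg and Friedlander [2] and Aravkin et al. [1].

What we add is the comparison with $\beta g$ for an arbitrary $\beta$, which lets these tools settle all three formulations together. None of the cited results is assumed in the proof.

## 3 Preliminaries

This section fixes the terminology, which follows [4]. As in that paper, $\mathcal A$ is compact and $0\in\operatorname{conv}\mathcal A$. Unmarked norms are Euclidean, and
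$$\sigma_{\mathcal A}(z):=\max_{a\in\mathcal A}\langle a,z\rangle,\qquad \|M\|_{\mathcal A}:=\max_{a\in\mathcal A}\|Ma\|,\qquad f^*(y):=\sup_w\,\{\langle y,w\rangle-f(w)\}.$$

**Definition 1 (Atomic support).** A *support set* $\mathcal S_{\mathcal A}(x)$ is the set of atoms with weight $c_a>0$ in a decomposition that attains the infimum in (1).

**Definition 2 ($\epsilon$-exposed atoms).** For $z\in\mathbb R^n$ and $\epsilon\ge0$,
$$\mathcal E_{\mathcal A}(z,\epsilon):=\{a\in\mathcal A\mid \sigma_{\mathcal A}(z)-\langle a,z\rangle\le\epsilon\}.$$

We need three facts. Because $0\in\operatorname{conv}\mathcal A$, the function $\sigma_{\mathcal A}$ is nonnegative. Pairing the decompositions in (1) with $z$ gives
$$\langle x,z\rangle\le\gamma_{\mathcal A}(x)\,\sigma_{\mathcal A}(z)\qquad\text{whenever }\gamma_{\mathcal A}(x)<\infty.\tag{2}$$
Next, $x$ has a decomposition of total weight at most $t>0$ exactly when $x/t\in\operatorname{conv}\mathcal A$. This convex hull is compact, so
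$$\{x\mid\gamma_{\mathcal A}(x)\le\tau\}=\tau\operatorname{conv}\mathcal A\qquad(\tau>0).\tag{3}$$
Finally, convexity and smoothness of $f$ give, for all $r$ and $e$,
$$0\le f(r+e)-f(r)-\langle\nabla f(r),e\rangle\le\tfrac L2\|e\|^2.\tag{4}$$

## 4 Atomic-sparse optimization

For positive parameters $\lambda$, $\tau$, and $\alpha$, the three formulations are
$$\min_x\ p_1(x):=F(x)+\lambda\gamma_{\mathcal A}(x),\tag{P$_1$}$$
$$\min_x\ p_2(x):=F(x)\quad\text{subject to}\quad\gamma_{\mathcal A}(x)\le\tau,\tag{P$_2$}$$
$$\min_x\ p_3(x):=\gamma_{\mathcal A}(x)\quad\text{subject to}\quad F(x)\le\alpha.\tag{P$_3$}$$
A solution is understood to have finite objective value. The corresponding duals, written as minimization problems, are
$$\min_y\ d_1(y):=f^*(y)-\langle b,y\rangle\quad\text{subject to}\quad\sigma_{\mathcal A}(M^*y)\le\lambda,\tag{D$_1$}$$
$$\min_y\ d_2(y):=f^*(y)-\langle b,y\rangle+\tau\sigma_{\mathcal A}(M^*y),\tag{D$_2$}$$
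$$\min_{y,\ \beta>0}\ d_3(y,\beta):=\beta\big(f^*(y/\beta)+\alpha\big)-\langle b,y\rangle\quad\text{subject to}\quad\sigma_{\mathcal A}(M^*y)\le1.\tag{D$_3$}$$

Let $d_i^*$ be the infimum in (D$_i$), which need not be attained. The only property of this number that we use is the familiar absence of a duality gap. Appendix A verifies it by exhibiting dual vectors, with no constraint qualification.

**Lemma 3 (Dual values).** *If $x^*$ solves* (P$_i$)*, then $d_i^*\le-p_i(x^*)$.*

## 5 Atom identification

We can now state the main result. Parts (a) and (b) are those of [4, Theorem 5], and part (c) is a stronger form of its third part.

**Theorem 4 (Generalized atom identification).** *Let $i\in\{1,2,3\}$, let $x^*$ solve* (P$_i$)*, and let $y$ be feasible for* (D$_i$)*. Every support set of $x^*$ satisfies*
$$\mathcal S_{\mathcal A}(x^*)\subseteq\mathcal E_{\mathcal A}(M^*y,\epsilon_i),\tag{5}$$
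*where*

a) $\epsilon_1=\|M\|_{\mathcal A}\sqrt{2L\,(d_1(y)-d_1^*)}$;

b) $\epsilon_2=2\|M\|_{\mathcal A}\sqrt{2L\,(d_2(y)-d_2^*)}$;

c) $\epsilon_3=2\|M\|_{\mathcal A}\sqrt{2\beta L\,(d_3(y,\beta)-d_3^*)}$, *for any $\beta>0$.*

If the dual objective is infinite, we read $\epsilon_i$ as $+\infty$. The proof is in Appendix B.

The original part (c) assumes a dual solution $(y^*,\beta^*)$ and bounds $0<\underline\beta\le\beta^*\le\bar\beta$. It asserts (5) with the tolerance
$$2\|M\|_{\mathcal A}\sqrt{2\bar\beta L\big(\max\{d_3(y,\underline\beta),\,d_3(y,\bar\beta)\}-d_3(y^*,\beta^*)\big)}.\tag{6}$$
To recover it, take $\beta=\bar\beta$ in Theorem 4(c). The resulting $\epsilon_3$ is at most (6), and the sets $\mathcal E_{\mathcal A}(z,\epsilon)$ grow with $\epsilon$. In particular, the procedure for bracketing $\beta^*$ in [4, Appendix C] is not needed.

At a dual solution, Theorem 4 gives (5) with $\epsilon_i=0$. Exact identification, which is the starting point in [4], is thus a consequence here. The proof also shows that $-d_i^*$ may be replaced by $p_i(x^*)$, and hence by $p_i(x)$ for any primal feasible $x$. This makes all three tolerances computable.

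**Example 5 (Basis pursuit denoising).** Minimizing $\|x\|_1$ subject to $\|b-Mx\|\le\rho$, with $\rho>0$, is problem (P$_3$) for
$$\mathcal A=\{\pm e_1,\dots,\pm e_n\},\qquad f=\tfrac12\|\cdot\|^2,\qquad \alpha=\rho^2/2.$$
Let $x$ be feasible, and let $y\ne0$ satisfy $\|M^*y\|_\infty\le1$. The choice $\beta=\|y\|/\rho$ gives $d_3(y,\beta)=\rho\|y\|-\langle b,y\rangle$. Coordinate $j$ therefore vanishes in every solution if
$$|(M^*y)_j|<\|M^*y\|_\infty-2\|M\|_{\mathcal A}\sqrt{\frac{2\|y\|}{\rho}\big(\|x\|_1+\rho\|y\|-\langle b,y\rangle\big)}.$$
This test uses no information about $\beta^*$.

## 6 Conclusion

Generalized atom identification follows from an exchange of weight and one estimate for the conjugate. Because exposed atoms depend only on a direction, it suffices to place the dual vector near the ray through the optimal gradient. This gives a common proof for the three formulations and removes a hypothesis from the third. We have not studied the numerical performance of the resulting screening test.

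## References

Statement numbers refer to the arXiv versions.

1. A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy. Level-set methods for convex optimization. *Math. Program.* 174 (2019), 359–390.
2. E. van den Berg and M. P. Friedlander. Probing the Pareto frontier for basis pursuit solutions. *SIAM J. Sci. Comput.* 31 (2008), 890–912.
3. L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pac. J. Optim.* 8 (2012), 667–698.
4. Z. Fan, H. Fang, and M. P. Friedlander. Cardinality-constrained structured data-fitting problems. *Open J. Math. Optim.* 5 (2024), article 2. arXiv:2107.11373.
5. Z. Fan, H. Jeong, Y. Sun, and M. P. Friedlander. Polar alignment and atomic decomposition. arXiv:1912.05068, 2019.
6. O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015. arXiv:1505.03410.
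7. C. Herzet, C. Elvira, and H.-P. Dang. Region-free safe screening tests for $\ell_1$-penalized convex problems. *EUSIPCO*, 2022. hal-03806099.
8. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NIPS*, 2015.
9. E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.* 18 (2017). arXiv:1611.05780.
10. E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019. arXiv:1810.05471.
11. A. Raj, J. Olbrich, B. Gärtner, B. Schölkopf, and M. Jaggi. Screening rules for convex problems. arXiv:1609.07478, 2016.
12. Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718, 2020.
13. T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. *Open J. Math. Optim.* 6 (2025), article 7. arXiv:2312.00640.

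## Appendix

Throughout, $r:=b-Mx^*$ and $g:=\nabla f(r)$. The derivative of $F$ at $x^*$ in a direction $v$ is $-\langle Mv,g\rangle$.

### A Proof of Lemma 3

By the first inequality in (4), the supremum defining $f^*(g)$ is attained at $r$. Thus
$$f^*(g)-\langle b,g\rangle=-F(x^*)-\langle Mx^*,g\rangle.\tag{7}$$

For (P$_1$), optimality gives $F(x^*+ta)+\lambda t\ge F(x^*)$ for all $a\in\mathcal A$ and $t>0$. Hence $\langle Ma,g\rangle\le\lambda$, so $g$ is dual feasible. Differentiating $p_1(tx^*)$ at its minimizer $t=1$ gives $\langle Mx^*,g\rangle=\lambda\gamma_{\mathcal A}(x^*)$. By (7), $d_1(g)=-p_1(x^*)$.

For (P$_2$), the segment from $x^*$ to $\tau a$ is feasible for every $a\in\mathcal A$, so $\langle M(\tau a-x^*),g\rangle\le0$. Hence $\tau\sigma_{\mathcal A}(M^*g)\le\langle Mx^*,g\rangle$, and (7) gives $d_2(g)\le-p_2(x^*)$.

For (P$_3$), suppose first that $\gamma_{\mathcal A}(x^*)>0$, and take $0<\tau<\gamma_{\mathcal A}(x^*)$. By (3), problem (P$_2$) with this $\tau$ has a solution. Its misfit exceeds $\alpha$, because its gauge is smaller than that of $x^*$. The preceding case supplies $w$ with $d_2(w)<-\alpha$, that is,
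$$\mu:=\frac{\langle b,w\rangle-f^*(w)-\alpha}{\tau}>\sigma_{\mathcal A}(M^*w)\ge0.$$
The pair $(w/\mu,1/\mu)$ is feasible for (D$_3$) and has value $-\tau$. Now let $\tau\uparrow\gamma_{\mathcal A}(x^*)$. If instead $\gamma_{\mathcal A}(x^*)=0$, the pairs $(\beta g,\beta)$ are feasible for small $\beta>0$, and their values tend to $0$ with $\beta$. ∎

### B Proof of Theorem 4

Set $\beta=1$ when $i\in\{1,2\}$. Let $d$ denote $d_1(y)$, $d_2(y)$, or $d_3(y,\beta)$, as appropriate; we may assume that it is finite. Fix an atom $a\in\mathcal S_{\mathcal A}(x^*)$, with weight $c_a>0$, and choose $a'\in\mathcal A$ with $\langle Ma',y\rangle=\sigma_{\mathcal A}(M^*y)$.

**Step 1: exchange weight.** For $0\le\theta<1$ and $0<t\le c_a$, the point $x_t:=x^*-ta+\theta ta'$ satisfies
$$\gamma_{\mathcal A}(x_t)\le\gamma_{\mathcal A}(x^*)-(1-\theta)t.$$
In each of the three problems, a point with both smaller gauge and smaller misfit than $x^*$ would be feasible and strictly better. Hence $F(x_t)\ge F(x^*)$. For (P$_1$), optimality gives the stronger bound $F(x_t)\ge F(x^*)+\lambda(1-\theta)t$.

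Take right derivatives at $t=0$. Letting $\theta\uparrow1$ in the first bound and setting $\theta=0$ in the second, we obtain
$$\langle M(a-a'),g\rangle\ge0,\qquad\text{and}\qquad\langle Ma,g\rangle\ge\lambda\ \text{ if }i=1.\tag{8}$$

**Step 2: test the conjugate.** Put $e:=(y-\beta g)/(\beta L)$. The definition of $f^*$ and the second inequality in (4) give
$$\beta f^*(y/\beta)\ \ge\ \langle y,r+e\rangle-\beta f(r+e)\ \ge\ \langle y,r\rangle-\beta f(r)+\frac{\|y-\beta g\|^2}{2\beta L}.$$
Substitute $r=b-Mx^*$ and apply (2) to get
$$
\begin{aligned}
\frac{\|y-\beta g\|^2}{2\beta L}
&\le\beta f^*(y/\beta)-\langle b,y\rangle+\beta F(x^*)+\gamma_{\mathcal A}(x^*)\,\sigma_{\mathcal A}(M^*y)\\
&\le d+p_i(x^*)\\
&\le d-d_i^*.
\end{aligned}\tag{9}
$$
The last line is Lemma 3. The middle line uses only feasibility:

- for $i=1$, that $\sigma_{\mathcal A}(M^*y)\le\lambda$;
- for $i=2$, that $\gamma_{\mathcal A}(x^*)\le\tau$;
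- for $i=3$, that $F(x^*)\le\alpha$ and $\sigma_{\mathcal A}(M^*y)\le1$.

**Step 3: apply Cauchy–Schwarz.** For $i\in\{2,3\}$, inequalities (8) and (9) give
$$\sigma_{\mathcal A}(M^*y)-\langle Ma,y\rangle=\langle M(a'-a),y\rangle\le\langle M(a'-a),y-\beta g\rangle\le2\|M\|_{\mathcal A}\|y-\beta g\|\le\epsilon_i.$$
For $i=1$, they give
$$\sigma_{\mathcal A}(M^*y)-\langle Ma,y\rangle\le\lambda-\langle Ma,y\rangle\le\langle Ma,g-y\rangle\le\|M\|_{\mathcal A}\|y-g\|\le\epsilon_1.$$
In every case, $a\in\mathcal E_{\mathcal A}(M^*y,\epsilon_i)$. ∎
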